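# Nearly-tight Bounds on Linear Segments of High-dimensional Lasso Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso is a standard tool for regression with far more features than samples. Its solution is piecewise linear in the penalty, and the number of segments governs both the cost of computing the path and the difficulty of tuning the penalty. With $n$ samples and $p\le n$ features, the worst case is known to be $(3^p+1)/2$. For $p>n$, this theory only places the worst case between $(3^n+1)/2$ and $O(p^n)$. In this paper, we determine it up to a factor $2^{O(n)}$ that does not depend on $p$. We show that (i) the maximal number of segments is $2^{\Theta(n)}(p/n)^{\lfloor n/2\rfloor}$, and is exactly $2p+1$ for two samples and $6p-4$ for three; (ii) with standardized features it is $\Theta(p^{\lfloor (n-1)/2\rfloor})$ for every fixed $n\ge4$; and (iii) any positive ridge penalty raises the exponent from $\lfloor n/2\rfloor$ to $n$. These bounds also give the leading term of the pseudo-dimension of penalty tuning.

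**Index Terms:** Lasso, elastic net, regularization path, piecewise linear function, learning theory.

## I. Introduction

Sparse linear models are widely used when features are plentiful and samples are scarce. The Lasso [1] and the elastic net [2] fit such models with an $\ell_1$ penalty, whose weight is rarely known in advance. Homotopy algorithms therefore compute the solution for all weights, following a piecewise linear curve one segment at a time [3], [4]. With $n$ samples and $p$ features, the number of segments seen in practice is usually of order $\min(n,p)$ [5].

The worst case is very different. Gärtner et al. constructed exponentially long paths for support vector machines [6]. Mairal and Yu then proved that a Lasso path has at most $(3^p+1)/2$ segments, and that this number is attained when $n\ge p$ [7]. Li and Singer obtained polynomial bounds for randomly perturbed data [8]. Dragović and Gajić derived restrictions on paths with normalized features [9], and Sharma gave a version of the Mairal–Yu instance with polynomial bit length [10]. Counting pieces also underlies the sample complexity of tuning. Balcan et al. bounded the pseudo-dimension of elastic net tuning by $O(p^2)$ [11], which was later sharpened to $\Theta(p)$ [12].

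The extremal instance of [7] spends one sample on every feature, so it leaves the high-dimensional regime open. For $p>n$, padding it gives $(3^n+1)/2$ segments, a number that does not grow with $p$. In the other direction, a unique Lasso solution has at most $n$ nonzero entries [13], which gives $O(p^n)$ segments. To our knowledge, the correct exponent of $p$ has not been determined.

This paper determines that exponent. The contributions are as follows.

- We prove upper and lower bounds of order $2^{\Theta(n)}(p/n)^{\lfloor n/2\rfloor}$ for the Lasso, for all $p\ge n\ge2$. They coincide for $n=2,3$. At $p=n$ the lower bound equals that of Mairal and Yu.
- We show that centering and normalizing the features lowers the exponent only through the one dimension lost to centering.
- We prove that the exponent for the elastic net is $n$, however small its ridge penalty is.
- We derive the pseudo-dimension of tuning the $\ell_1$ penalty for both estimators, including the leading constant as $p/n\to\infty$.

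The upper bounds are short consequences of McMullen's upper bound theorem [14] and of the count of regions of parallel hyperplanes by Hu and Zhang [15]. The main work lies in the lower bounds. Their closest precedent is the construction by Amenta and Ziegler of $n$-polytopes with $p$ facets whose planar shadows have $\Theta(p^{\lfloor n/2\rfloor})$ vertices [16]. That result concerns parametric linear programs. The Lasso instead projects a ray, issuing from the center, onto a centrally symmetric polytope, and faces of every dimension contribute. We multiply segments by composing zigzag functions, an idea from the study of deep rectifier networks [17], [18].

## II. Preliminaries

Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\ldots,x_p$, and let $y\in\mathbb R^n$. For a fixed $\mu\ge0$, the regularization path is

$$\beta(\lambda)=\arg\min_{\beta}\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1+\tfrac{\mu}{2}\|\beta\|_2^2,\qquad\lambda>0.\tag{1}$$

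The case $\mu=0$ is the Lasso and the case $\mu>0$ is the elastic net.

The instance $(X,y)$ is *admissible* if the minimizer is unique for every $\lambda>0$. This is automatic for $\mu>0$. For $\mu=0$ it holds if, for each $k<\min(n,p)$, no $k$-dimensional affine subspace contains $k+2$ of the points $\pm x_i$ with distinct indices [13]. That condition holds almost surely when the columns are drawn independently from densities on $\mathbb R^n$, or on its unit sphere if $n\ge2$.

A *segment* is a maximal interval of positive length on which $\operatorname{sign}\beta(\lambda)$ is constant. Denote by $K_\mu(n,p)$ the maximal number of segments of an admissible instance.

Put $\tau=1/\lambda$ and $b=\tau\beta$. With the residual $\theta=\tau y-Xb$, the optimality conditions are

$$x_i^T\theta=\operatorname{sign}(b_i)+\mu b_i\ \text{ if }b_i\ne0,\qquad |x_i^T\theta|\le1\ \text{ if }b_i=0.\tag{2}$$

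These are also the conditions for response $\tau y$ and penalty $1$, so we allow all real $\tau$. The following observation is essentially that of [7].

**Lemma 1.** *For an admissible instance, each sign vector of $b$ holds on an interval of $\tau\in\mathbb R$, and $b$ is affine there. If $f$ sign vectors hold on intervals of positive length, the path has $(f+1)/2$ segments.*

*Proof:* For a fixed sign vector $s$, the solutions $(\tau,b)$ of (2) form a convex set. Uniqueness then gives the first claim. The zero vector holds near $\tau=0$, so every other interval lies on one side of $0$. Since $b(-\tau)=-b(\tau)$, the intervals of $s$ and $-s$ lie on opposite sides. ∎

Let $s\in\{-1,0,1\}^p$ have support $S$. We call $s$ *strict at $\tau$* if $X_S^TX_S+\mu I$ is invertible and (2) has a solution with sign vector $s$ in which all inequalities are strict. This solution is

$$b_S=(X_S^TX_S+\mu I)^{-1}(\tau X_S^Ty-s_S).\tag{3}$$

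Hence strictness survives small changes of $(X,y,\tau)$. To prove a lower bound, it is enough to exhibit many strict sign vectors. A small perturbation of $X$ preserves them and makes the instance admissible.

## III. Lasso Paths

This section treats $\mu=0$. We first build instances with one or two samples, and then join them so that their numbers of sign vectors multiply.

### A. Problem Definitions

Let $\Pi_S$ be the orthogonal projection onto the orthogonal complement of the columns of $X_S$. Where $s$ is strict, (3) gives $d\theta/d\tau=\Pi_Sy$.

Fix an additional vector $g\in\mathbb R^n$. A sign vector $s$ is a *fold* of the triple $(X,y,g)$ if it is strict at some $\tau$ with

$$\tau+g^T\theta=0\qquad\text{and}\qquad1+g^T\Pi_Sy\ne0.\tag{4}$$

Thus the function $\tau+g^T\theta$ crosses zero with nonzero slope inside the interval of $s$. After amplification, this function can serve as the parameter of a second instance, whose path is then traversed once for each fold. If $s$ is a fold at $\tau$, then $-s$ is a fold at $-\tau$.

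### B. Number of Folds

**Lemma 2.** *There is a triple with one sample, one feature and $3$ folds. For every $q\ge2$, there is a triple with two samples, $q$ features and $4q+1$ folds, among which are all the coordinate vectors $e_1,\ldots,e_q$.*

*Proof:* See Appendix A. ∎

**Lemma 3.** *Given triples $(X_1,y_1,g_1)$ and $(X_2,y_2,g_2)$, put*

$$X=\begin{pmatrix}X_1&R\,g_1y_2^TX_2\\0&R\,X_2\end{pmatrix},\qquad y=\begin{pmatrix}y_1\\y_2\end{pmatrix},\qquad g=\begin{pmatrix}(1+g_2^Ty_2)\,g_1\\g_2\end{pmatrix}.\tag{5}$$

*If $R$ is large enough, then $(s_1,s_2)$ is a fold of $(X,y,g)$ for every fold $s_1$ of the first triple and every fold $s_2$ of the second.*

*Proof:* See Appendix B. ∎

Two samples can thus absorb any number of features and still drive the rest of the construction. This is the origin of the exponent $\lfloor n/2\rfloor$ in the lower bound.

### C. Bounds for the Lasso

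**Theorem 1.** *Let $p\ge n\ge2$ and $m=\lfloor n/2\rfloor$. Let $q_1,\ldots,q_m\ge2$ be integers with sum $p-(n-2m)$, and put $h_j=h_{n-j}=\binom{2p-n-1+j}{j}$ for $0\le j\le m$. Then*

$$\frac12\Big(1+3^{n-2m}\prod_{k=1}^m(4q_k+1)\Big)\ \le\ K_0(n,p)\ \le\ \frac12\Big(1+\sum_{j=0}^n2^{n-j}h_j\Big).\tag{6}$$

*The upper bound holds for any number of samples if $\operatorname{rank}X\le n$. In particular,*

$$\frac12\Big(\frac{4p}{m}-3\Big)^m\ \le\ K_0(n,p)\ \le\ 2^n\Big(\frac{ep}{m}\Big)^m,\tag{7}$$

*so $K_0(n,p)=2^{\Theta(n)}(p/n)^{\lfloor n/2\rfloor}$ with absolute constants. Moreover, $K_0(2,p)=2p+1$ and $K_0(3,p)=6p-4$.*

*Proof:* See Appendix C. ∎

*Remark.* At $p=n$, every $q_k$ equals $2$ and the left side of (6) is the exact value $(3^p+1)/2$ of [7]. For fixed $n$ and $p\to\infty$, the ratio of the two sides of (6) tends to $m^m/m!$.

### D. Bounds for Standardized Features

The columns in (5) have very different norms, whereas features are usually standardized before fitting. Denote by $K_{\mathrm{std}}(n,p)$ the maximal number of segments of an admissible Lasso instance in which $y$ has zero mean and every column has zero mean and unit norm.

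**Theorem 2.** *If a triple with $n_0$ samples and $p_0$ nonzero columns has $f$ folds, then for every $q\ge1$,*

$$K_{\mathrm{std}}(n_0+3,\,2p_0+q)\ \ge\ q(f-1)/2.$$

*Consequently, $K_{\mathrm{std}}(n,p)=\Theta\big(p^{\lfloor(n-1)/2\rfloor}\big)$ for every fixed $n\ge4$.*

*Proof:* See Appendix D. ∎

*Remark.* Centering alone limits the rank to $n-1$. Normalization therefore brings no further reduction of the exponent.

## IV. Elastic Net Paths

For $\mu=0$ the residual is confined to the intersection of the slabs $|x_i^T\theta|\le1$. For $\mu>0$ it can leave that intersection and move through the whole arrangement formed by the $p$ pairs of parallel hyperplanes $x_i^T\theta=\pm1$. The next theorem shows that, for fixed $n$, one path can visit a constant fraction of the maximal number of regions.

**Theorem 3.** *For every $\mu>0$ and $p\ge n\ge1$,*

$$\Big\lfloor\frac{p-1}{n}\Big\rfloor^n\ \le\ K_\mu(n,p)\ \le\ \frac12\Big(1+\sum_{i=0}^n2^i\binom pi\Big).$$

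*In particular, $(p/(2n))^n\le K_\mu(n,p)\le(2ep/n)^n$.*

*Proof:* See Appendix E. ∎

*Remark.* The ridge term makes the objective strongly convex, yet it roughly squares the worst-case number of segments when $p\gg n$.

## V. Tuning the Penalty

We use the setting of [11], with $\mu$ fixed. A task $I$ consists of an admissible training instance of size $n\times p$ and a validation set $(X',y')$. Its loss $L_\lambda(I)$ is the mean squared error of $\beta(\lambda)$ on the validation set.

Denote by $D_\mu(n,p)$ the pseudo-dimension of $\{L_\lambda:\lambda>0\}$. This is the largest $D$ for which there are tasks $I_1,\ldots,I_D$ and thresholds $r_1,\ldots,r_D$ such that the comparisons $L_\lambda(I_j)>r_j$ take all $2^D$ outcomes. For bounded losses, it controls the number of tasks needed to learn a good penalty.

**Theorem 4.** *For $p\ge n\ge2$ and $\mu>0$,*

$$D_0(n,p)=\lfloor n/2\rfloor\log_2(p/n)+O(n+\log_2\log_2p),$$

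$$D_\mu(n,p)=n\log_2(p/n)+O(n+\log_2\log_2p).$$

*The lower bounds hold for tasks that share one training instance and have one validation point each.*

*Proof:* See Appendix F. ∎

## VI. Discussion and Conclusions

This paper studied the worst-case number of segments of regularization paths when features outnumber samples.

Firstly, we showed that the exponent of $p$ for the Lasso is $\lfloor n/2\rfloor$, and that standardization changes it only to $\lfloor(n-1)/2\rfloor$. Furthermore, we showed that the exponent for the elastic net is $n$. The difference reflects the gap between the number of faces of one polytope and the number of regions of an entire arrangement. The same gap appears in the pseudo-dimension of tuning.

Two questions remain. The first is the exact value of $K_0(n,p)$ for $4\le n<p$, since our upper bound counts the faces of a centrally symmetric polytope as if it were an arbitrary one. The second is the leading constant for the elastic net.

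## Appendix A: Proof of Lemma 2

For one sample, take $X=y=1$ and $g=-2$. Then $\theta$ is $\tau$ clipped to $[-1,1]$. The function $\tau-2\theta$ vanishes at $\tau=-2,0,2$, with slopes $1,-1,1$. This gives three folds.

For two samples, put $\kappa=q+3$ and

$$r_i(t)=\frac{(i+1)(\kappa-t)-1}{i(\kappa-t)-1},\qquad1\le t\le q.$$

Each $r_i$ is positive and strictly increasing. Define $w_1=1$ and $w_{i+1}=w_i\,r_i(i+\frac12)$ for $i<q$. Take

$$x_i=(i,1)^T/w_i,\qquad y=(1,0)^T,\qquad g=(0,\kappa)^T.$$

The zero sign vector is a fold at $\tau=0$, with slope $1$. We find $2q$ more folds with $\tau>0$.

Let $u_i(t)=x_i^T(\kappa-t,-1)^T$, which is positive on $[1,q]$. Since $u_{i+1}(t)/u_i(t)=r_i(t)/r_i(i+\frac12)$, the difference $u_{i+1}(t)-u_i(t)$ has the sign of $t-i-\frac12$. Hence $\max_ju_j(t)$ is attained only by $j=i$ when $t=i$, and only by $j\in\{i,i+1\}$ when $t=i+\frac12$.

For $t\in\{1,\frac32,2,\ldots,q\}$, put

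$$c=1/\max_ju_j(t),\qquad\theta=c(\kappa-t,-1)^T,\qquad\tau=\kappa c.$$

Then $0<x_j^T\theta\le1$, with equality exactly for the maximizing indices. Moreover, $\tau y-\theta=c(t,1)^T$ is a combination of the maximizing columns with positive coefficients. So $e_i$ is strict when $t=i$, and $e_i+e_{i+1}$ is strict when $t=i+\frac12$.

In each case $\tau+g^T\theta=0$. With two active columns, $\Pi_S=0$ and the slope in (4) is $1$. With only column $i$ active, the slope is $1-\kappa i/(1+i^2)<0$. This gives $2q-1$ folds.

The points obtained for integer $t$, together with their negatives, show that every $\pm x_i$ is the outer normal of an edge of the polygon $\{\theta:|x_i^T\theta|\le1\text{ for all }i\}$. The cyclic order of these normals is $x_1,\ldots,x_q,-x_1,\ldots,-x_q$. Hence the lines $x_q^T\theta=1$ and $x_1^T\theta=-1$ meet at a vertex where all other inequalities are strict. This vertex is

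$$\theta=(a,-c)^T,\qquad a=\frac{w_1+w_q}{q-1},\qquad c=a+w_1.$$

For $\tau=\kappa c$ we have $\tau y-\theta=c(t,1)^T$ with $t=\kappa-a/c>q$. This vector has a positive coefficient on $x_q$ and a negative one on $x_1$. Again $\tau+g^T\theta=0$, with slope $1$, so $e_q-e_1$ is a fold.

The last nonzero entry of each of these $2q$ sign vectors is positive. Adding their negatives and the zero vector gives $4q+1$ distinct folds. ∎

## Appendix B: Proof of Lemma 3

Let $s_1$ and $s_2$ be folds at $\tau_1$ and $\tau_2$, with slopes $\nu_1,\nu_2\ne0$ in (4).

For $\sigma$ near $\tau_2$, let $b_2(\sigma)$ and $\theta_2(\sigma)$ be the solution and residual of the second instance. For $z$ near $\tau_1y_1$, let $b_1[z]$ and $\theta_1[z]$ be those of the first instance, with the response $\tau y_1$ replaced by $z$. If $\Pi$ is the projection belonging to $s_1$, then

$$\theta_1[z]=\theta_1[\tau_1y_1]+\Pi(z-\tau_1y_1).$$

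Define the following affine functions of $\sigma$:

$$c=y_2^TX_2b_2(\sigma),\qquad\tau=\tau_1+\frac{\sigma+c\,g_1^T\Pi g_1}{R\nu_1},\qquad z=\tau y_1-\frac cRg_1.$$

As $R\to\infty$, $z$ tends to $\tau_1y_1$, uniformly for $\sigma$ near $\tau_2$. So $s_1$ is strict for the response $z$ once $R$ is large. By (4) for the first triple,

$$\tau+g_1^T\theta_1[z]=\nu_1(\tau-\tau_1)-\frac cRg_1^T\Pi g_1=\frac\sigma R.\tag{8}$$

In the instance (5), take $b=(b_1[z],\,b_2(\sigma)/R^2)$. The two blocks of its residual $\theta$ are

$$\theta^{(1)}=\theta_1[z],\qquad\theta^{(2)}=\tau y_2-X_2b_2(\sigma)/R.$$

Using (8), we obtain

$$R\big(y_2g_1^T\theta^{(1)}+\theta^{(2)}\big)=\sigma y_2-X_2b_2(\sigma)=\theta_2(\sigma).\tag{9}$$

Hence $X^T\theta=(X_1^T\theta_1[z],\,X_2^T\theta_2(\sigma))$. The active columns are independent because $X$ is block triangular. So $s=(s_1,s_2)$ is strict at $\tau$.

Finally, (8) and (9) give

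$$\tau+g^T\theta=\big(\sigma+g_2^T\theta_2(\sigma)\big)/R,$$

which vanishes at $\sigma=\tau_2$. Differentiating in $\sigma$ gives $(1+g^T\Pi_Sy)\,d\tau/d\sigma=\nu_2/R\ne0$. Thus $s$ is a fold. There are finitely many pairs $(s_1,s_2)$, so one $R$ serves them all. ∎

## Appendix C: Proof of Theorem 1

*Lower bound.* Take the two-sample triples of Lemma 2 with $q_1,\ldots,q_m$ features, and also the one-sample triple if $n$ is odd. Joining them by Lemma 3 gives $n$ samples, $p$ features and at least $3^{n-2m}\prod_k(4q_k+1)$ folds. Perturb $X$ to make the instance admissible and apply Lemma 1.

*Upper bound.* We use the standard correspondence between unique $\ell_1$ minimizers and faces [19]. Let $Q=\operatorname{conv}\{\pm x_1,\ldots,\pm x_p\}$ and let $b=b(\tau)\ne0$.

By admissibility, $b$ is the unique vector of least $\ell_1$ norm with image $Xb$. Hence $Xb/\|b\|_1$ lies in the relative interior of a proper face $G$ of $Q$. This face does not contain $0$, so it contains no pair $\pm x_i$.

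A relative interior point of $G$ is a convex combination, with positive weights, of all the signed columns lying in $G$. Multiplying the weights by $\|b\|_1$ and attaching the signs gives a vector with the same image and $\ell_1$ norm as $b$. That vector must be $b$. Thus $G$ determines $\operatorname{sign}b$.

Assign the empty face to the zero sign vector. The number of sign vectors is then at most the number of faces of $Q$ other than $Q$ itself.

The upper bound theorem [14] states that an $r$-polytope with at most $N$ vertices has no more faces of any dimension than the cyclic polytope $C_r(N)$. Here $r=\operatorname{rank}X\le n$ and $N=2p$, the case $r=0$ being trivial. Since $C_r(2p)$ is a projection of $C_n(2p)$, it has no more faces than $C_n(2p)$. The latter has $h$-vector $(h_0,\ldots,h_n)$, and therefore $\sum_j2^{n-j}h_j$ faces other than itself [20, Ch. 8]. Lemma 1 now gives (6).

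*Estimates.* Choose the $q_k$ as equal as possible. Then $q_k\ge\lfloor(p-1)/m\rfloor\ge p/m-1$, which gives the left side of (7).

For the right side, pair the terms $j$ and $n-j$ in (6) and use $h_j\le(2p)^j/j!$. This gives

$$K_0(n,p)\le\sum_{j=0}^m2^{n-j}h_j\le2^n\sum_{j=0}^m\frac{p^j}{j!}\le2^n\Big(\frac pm\Big)^m\sum_{j=0}^m\frac{m^j}{j!}\le2^n\Big(\frac{ep}m\Big)^m.$$

The order of growth follows because $4p/m-3\ge5p/n$ and $m\ge n/3$. Both sides of (6) equal $2p+1$ for $n=2$, and both equal $6p-4$ for $n=3$. ∎

## Appendix D: Proof of Theorem 2

Replacing $(X,y,g)$ by $(cX,y/c,cg)$ with $c>0$ preserves folds. So assume $\|x_i\|_2>1$ for all $i$, and put

$$\rho_i=\frac{2}{1+\|x_i\|_2^2+(g^Tx_i)^2}\in(0,1).$$

In $\mathbb R^{n_0}\times\mathbb R\times\mathbb R$, define

$$\hat x_{i,\pm}=(\pm\rho_ix_i,\ \pm\rho_ig^Tx_i,\ 1-\rho_i),\qquad z_\alpha=(0,\ \sin\alpha,\ \cos\alpha),\qquad\hat y=(y,\ 1+g^Ty,\ Y).$$

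All $\hat x_{i,\pm}$ and $z_\alpha$ are unit vectors. By symmetry, at least $(f-1)/2$ folds occur at positive parameters. Fix one of them, $s$, with parameter $\tau_s>0$, solution $b$ and residual $\theta$.

*One extra column.* Consider the columns $\hat x_{i,\pm}$ together with a single $z_\alpha$, and first let $\alpha=0$. Give $\hat x_{i,s_i}$ the coefficient $|b_i|/\rho_i$ for $i\in S$. Give $z_0$ the coefficient

$$\tau_sY-1-\sum_{i\in S}(1-\rho_i)|b_i|/\rho_i,$$

and fix $Y$ so large that this is positive for all the chosen folds.

By (4), the residual at $\tau_s$ is $(\theta,0,1)$. Its product with $\hat x_{i,\pm}$ is $1-\rho_i\pm\rho_ix_i^T\theta$. This lies in $(-1,1]$ and equals $1$ only for the active columns. These columns and $z_0$ are independent, so the resulting sign vector is strict.

Let $(u,\eta,\xi)$ be the derivative of this residual with respect to $\tau$. For some vector $d$,

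$$u=y-X_Sd,\qquad\eta=1+g^Ty-g^TX_Sd=1+g^Tu.$$

The derivative is orthogonal to the active columns, so $\xi=0$ and $X_S^T(u+\eta g)=0$. If $\eta=0$, then $u=\Pi_Sy$, and $\eta=1+g^T\Pi_Sy\ne0$ by (4). This contradiction shows that $\eta\ne0$.

By the implicit function theorem, for every small $\alpha$ there is a $\tau$ near $\tau_s$ at which the same sign vector is strict and the middle coordinate of the residual is $\sin\alpha$. Since $z_\alpha$ is active, the last coordinate is $\cos\alpha$.

*Several extra columns.* Now include the $q$ columns $z_\varepsilon,\ldots,z_{q\varepsilon}$ for a small $\varepsilon>0$. The residual just found for $\alpha$ has product $\cos(\alpha-\alpha')\in(-1,1)$ with every other $z_{\alpha'}$. So it remains strict. Each chosen fold therefore yields $q$ different strict sign vectors at positive parameters.

Perturb the columns on the unit sphere to make the instance admissible. Then map $\mathbb R^{n_0+2}$ by a linear isometry onto the zero-mean subspace of $\mathbb R^{n_0+3}$, which leaves (1) unchanged. This proves the inequality.

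For $n=4$, apply it to the one-sample triple with $q=p-2$. For $n\ge5$, apply it to the triple of Appendix C with $n_0=n-3$, $p_0=\lfloor p/3\rfloor$ and $q=p-2p_0$. The exponent obtained is $\lfloor(n-3)/2\rfloor+1=\lfloor(n-1)/2\rfloor$. The matching upper bound is Theorem 1 with rank at most $n-1$. ∎

## Appendix E: Proof of Theorem 3

*Upper bound.* By (2), $b_i>0$ exactly when $x_i^T\theta>1$, and $b_i<0$ exactly when $x_i^T\theta<-1$. Shrinking $\theta$ slightly toward $0$ preserves these conditions and avoids all the hyperplanes $x_i^T\theta=\pm1$. So distinct sign vectors correspond to distinct regions of their arrangement.

By [15, Theorem 1], $p$ pairs of parallel hyperplanes divide $\mathbb R^n$ into at most

$$\sum_{i=0}^n\binom pi\sum_{l=0}^{n-i}\binom{p-i}{l}=\sum_{j=0}^n2^j\binom pj$$

regions. Lemma 1 gives the upper bound.

*Lower bound.* Replacing $(X,y)$ by $(\sqrt\mu X,y/\sqrt\mu)$ turns a solution $b$ for ridge weight $1$ into the solution $b/\mu$ for ridge weight $\mu$. So let $\mu=1$. We may assume $p>n$. Choose positive integers $q_1,\ldots,q_n$, as equal as possible, with sum $p-1$. We construct $\prod_kq_k$ strict sign vectors with $\tau>0$.

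Let $v=\frac1{2n}(1,\ldots,1)^T$ and $A=(I-vv^T)^{-1/2}$. The response is $y=Ae_1$. The columns are $x_0=Av$ and $x_{k,i}=Aa_{k,i}$ for $1\le k\le n$ and $1\le i\le q_k$, with the $a_{k,i}$ chosen below.

Write $\phi=A\theta$, so that $x_0^T\theta=v^T\phi$ and $x_{k,i}^T\theta=a_{k,i}^T\phi$. Feature $0$ will always be active, with $b_0=v^T\phi-1>0$. The equation $\theta=\tau y-Xb$ then becomes

$$\phi=v+\tau e_1-\sum_{k,i}b_{k,i}a_{k,i}.\tag{10}$$

We work near $\phi^*=v+2ne_1$, which satisfies $v^T\phi^*>1$. Put $\omega_k=1/\phi^*_k$, $c_1=1$ and $c_i=2(-1)^{i-1}$ for $i\ge2$. With $t_+=\max(t,0)$, define

$$\psi_k(\zeta)=\zeta+\omega_k^2\sum_{i=1}^{q_k}(\zeta-i+1)_+,\qquad\Lambda_k(\zeta)=\sum_{i=1}^{q_k}c_i(\zeta-i+1)_+.$$

The function $\psi_k$ is strictly increasing with $\psi_k(0)=0$. The zigzag $\Lambda_k$ maps each interval $(j-1,j)$, $1\le j\le q_k$, onto $(0,1)$.

Put $\gamma_{k,i}=c_i\psi_{k+1}(q_{k+1})/\omega_k^2$ for $k<n$, and $\gamma_{n,i}=0$. Terms with index $n+1$ are omitted below. For a small $\varepsilon>0$, define

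$$a_{k,i}=\rho_{k,i}(e_k-\varepsilon\gamma_{k,i}e_{k+1}),\qquad\frac1{\rho_{k,i}}=\phi_k^*-\varepsilon\gamma_{k,i}\phi_{k+1}^*+\varepsilon^k(i-1).$$

Substitute $\tau=2n+\varepsilon\sigma$ and $\phi_k=\phi_k^*+\varepsilon^k\zeta_k$. Then

$$a_{k,i}^T\phi-1=\varepsilon^k\rho_{k,i}r_{k,i},\qquad r_{k,i}=\zeta_k-\varepsilon^2\gamma_{k,i}\zeta_{k+1}-i+1.\tag{11}$$

Fix $(j_1,\ldots,j_n)$ with $1\le j_k\le q_k$. We seek a solution in which the active features of group $k$ are those with $i\le j_k$. Their coefficients must be $b_{k,i}=\varepsilon^k\rho_{k,i}r_{k,i}$. Dividing coordinate $k$ of (10) by $\varepsilon^k$ gives

$$\zeta_k+\sum_{i\le j_k}\rho_{k,i}^2r_{k,i}=\begin{cases}\sigma,&k=1,\\ \sum_{i\le j_{k-1}}\rho_{k-1,i}^2\gamma_{k-1,i}r_{k-1,i},&k\ge2.\end{cases}\tag{12}$$

At $\varepsilon=0$ we have $\rho_{k,i}=\omega_k$. For $\zeta_k\in(j_k-1,j_k)$, the system then reads

$$\psi_1(\zeta_1)=\sigma,\qquad\psi_k(\zeta_k)=\psi_k(q_k)\,\Lambda_{k-1}(\zeta_{k-1})\quad(k\ge2).$$

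Choose any $\zeta_n\in(j_n-1,j_n)$. The zigzag property determines $\zeta_{n-1},\ldots,\zeta_1$ in their required intervals, and the first equation determines $\sigma$.

Keep this $\sigma$ fixed. At $\varepsilon=0$, the linear system (12) is triangular with positive diagonal, so its solution is continuous in $\varepsilon$ near $0$. For small $\varepsilon>0$, we therefore have $r_{k,i}>0$ for $i\le j_k$ and $r_{k,i}<0$ for $i>j_k$. Also $v^T\phi>1$, and every $a_{k,i}^T\phi$ is close to $1$ and hence exceeds $-1$. By (11), the desired sign vector is strict. One $\varepsilon$ serves all the finitely many choices of $(j_1,\ldots,j_n)$.

Finally, $q_k\ge\lfloor(p-1)/n\rfloor\ge p/(2n)$ for $p>n$, and $\sum_{j\le n}\binom pj\le(ep/n)^n$. These give the stated estimates. ∎

## Appendix F: Proof of Theorem 4

*Upper bounds.* Let $K=K_\mu(n,p)$ with $\mu\ge0$. By Lemma 1, $\beta=\lambda b$ is affine in $\lambda$ on each segment. The affine formula extends to the closure of the segment, because limits of minimizers are minimizers. These closures cover $(0,\infty)$, and the loss is convex on each of them.

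Hence $\{\lambda:L_\lambda(I)\le r\}$ is a union of at most $K$ intervals. For $D$ tasks there are at most $2DK+1$ outcomes. The inequality $2^D\le2DK+1$ gives $D\le\log_2K+O(\log_2\log_2(4K))$. Now apply Theorems 1 and 3.

*Lower bound for the Lasso.* Use the instance of Appendix C with nearly equal $q_k$, and let $B=\lfloor\log_2\min_kq_k\rfloor$. Create one task for each $k\le m$ and $t\le B$. Its validation point $x'$ has entry $1$ at feature $i$ of the $k$-th two-sample triple if bit $t$ of $i-1$ is $1$, and has all other entries $0$. Its label and threshold are $0$.

By Lemmas 2 and 3, for every $(i_1,\ldots,i_m)$ some nonzero $\tau$ activates exactly feature $i_k$ in each triple $k$. By symmetry we may take $\tau>0$. There the loss of task $(k,t)$ is positive exactly when bit $t$ of $i_k-1$ is $1$. Thus

$$D_0(n,p)\ge mB\ge m\log_2(p/n)-O(n).$$

*Lower bound for the elastic net.* Use the instance of Appendix E with $\mu=1$. Other values of $\mu$ follow by rescaling. We may assume $q=\min_kq_k\ge2$, since otherwise $n\log_2(p/n)=O(n)$. Let $B=\lfloor\log_2(q/2)\rfloor$.

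A function $\Phi(\zeta)=\sum_{i=1}^{q_k}d_i(\zeta-i+1)_+$ can take arbitrary values at $1,\ldots,q_k$. For $k\le n$ and $t\le B$, choose the $d_i$ so that $\Phi$ equals bit $t$ of $l-1$ on the whole interval $[2l-1,2l]$, for each $1\le l\le2^B$. Give task $(k,t)$ the validation entries

$$x'_{k,i}=\frac{2n\,d_i}{\varepsilon^k\rho_{k,i}},$$

with all other entries $0$. Its label is $0$ and its threshold is $1/2$.

At the solution with $j_k=2l_k$ for all $k$, equation (11) gives

$$x'^T\beta=\frac{2n}{\tau}\sum_{i\le j_k}d_ir_{k,i}.$$

As $\varepsilon\to0$, this tends to bit $t$ of $l_k-1$. For small $\varepsilon$, all outcomes therefore occur, and $D_\mu(n,p)\ge nB\ge n\log_2(p/n)-O(n)$. ∎
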